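\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}

\def\R{\mathbb{R}}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\ol{\overline}
\def\wt{\widetilde}
\def\bxi{\boldsymbol{\xi}}
\def\GDA{\textbf{\texttt{GT-GDA}}}
\def\GDAl{\textbf{\texttt{GT-GDA-Lite}}}

\begin{document}
\title{A short proof of linear convergence for distributed strongly concave-convex saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Qureshi and Khan on $\GDA$, a gradient tracking method by which a network of nodes solves $\min_{\mb x}\max_{\mb y}\{G(\mb x)+\langle \mb y,\ol P\mb x\rangle-H(\mb y)\}$. The theorem gives an explicit linear rate when the local costs are smooth, $G$ is convex, $H$ is strongly convex, and $\ol P$ has full column rank. Its original proof bounds the spectral radius of a system of six coupled error recursions. We instead treat descent ascent as a descent method for one smooth function and measure disagreement in the network by one number. This gives two scalar inequalities, which we add. The argument uses the same assumptions, covers the original stepsizes, and improves the complexity bound. It also shows that, for small enough stepsizes, the variant $\GDAl$ converges to the exact saddle point.
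\end{abstract}

\section{Introduction}\label{intro}
Saddle point problems with a bilinear coupling arise in regression, empirical risk minimization, and policy evaluation~\cite{du,du_quad}. When the data are held by $n$ nodes that exchange messages only with their neighbors, the task takes the form
\[
\mb P:\quad \min_{\mb x\in\R^{p_x}}\max_{\mb y\in\R^{p_y}}F(\mb x,\mb y),\qquad
F(\mb x,\mb y):=G(\mb x)+\langle \mb y,\ol P\mb x\rangle-H(\mb y),
\]
where $G:=\frac1n\sum_i g_i$, $H:=\frac1n\sum_i h_i$, $\ol P:=\frac1n\sum_i P_i$, and node $i$ knows only $g_i$, $h_i$, and $P_i$.

Qureshi and Khan~\cite{qk} introduced $\GDA$ for this problem. Their main result~\cite[Theorem~1]{qk} is an explicit linear rate that needs neither strong convexity of $G$ nor convexity of any local cost. Their proof follows an agreement error, an optimality gap, and a tracking error for each of $\mb x$ and $\mb y$. It collects the six recursions in a nonnegative $6\times6$ matrix, constructs a positive test vector, and solves the resulting inequalities for the stepsizes. Our aim is to prove the same theorem without this system.

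\subsection{Related work}
For a single node, Du and Hu~\cite{du} proved linear convergence by comparing the $\mb x$ update with a gradient step on the primal function $\theta(\mb x):=\max_{\mb y}F(\mb x,\mb y)$, which is strongly convex. Both~\cite{qk} and our proof use this comparison. Dirren et al.~\cite{dirren} gave a short centralized proof by contraction in a weighted norm. Rescaling by square roots of the stepsizes appears, for quadratic costs, in~\cite{du_quad}.

Our potential is the sum of the gaps $\theta-\min\theta$ and $\theta-F$. We take this idea from Yang, Kiyavash, and He~\cite{yang}, who used a weighted sum of these gaps for alternating descent ascent. Doan~\cite{doan} used such a sum in continuous time. Other centralized works that view a minimax problem as the minimization of one function include~\cite{ma,rankawat}.

Over networks, gradient tracking and its basic one-step estimates are standard~\cite{xu,quli}. Xin, Khan, and Kar~\cite{xin} analyzed it through function values for minimization under the Polyak--\L{}ojasiewicz inequality. Apart from~\cite{qk}, the work closest to ours is that of Zhang et al.~\cite{zhang}. They combine the two gaps with tracking, using stepsizes with the same dependence on the network as ours. Their potentials have eight or ten weighted terms, of which two or four account for stochastic gradients. They assume symmetric weights, and their algorithms restart periodically from an exact network average, so their theorems do not cover $\GDA$.

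\subsection{Main contributions}
\textbf{One descent inequality.} We give the two gaps equal weight and differentiate their sum $V$ as a whole. The gradient of $V$ and the descent ascent direction then have the forms $\mb b+\mb d$ and $\mb b-\mb d$, where $\mb d$ is shorter than $\mb b$. The interaction between $\mb x$ and $\mb y$ thus reduces to a difference of squares.

\textbf{One network inequality.} After rescaling, the network analysis does not distinguish $\mb x$ from $\mb y$. One number $e$ replaces the four agreement and tracking errors, and $V+e^2$ contracts up to a summable perturbation. The only outside results we use are the three textbook facts stated in Section~\ref{main_res}.

\textbf{Stronger conclusions.} At the stepsizes of~\cite{qk}, the dependence on the inverse spectral gap drops from the fourth power to the second. The same proof gives exact convergence of $\GDAl$ with nonidentical $P_i$'s, which~\cite{qk} obtains only for quadratic costs.

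\subsection{Notation and paper organization}
Vectors are bold and carry the Euclidean norm. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $W^\infty:=\frac1n\mb 1_n\mb 1_n^\top$. For a matrix $Z$ whose rows $\mb z_1,\dots,\mb z_n$ belong to the nodes, we write $\ol{\mb z}$ for the average row, $Z_\perp:=Z-W^\infty Z$, and
\[
\|Z\|^2:=\frac1n\sum_{i=1}^n\|\mb z_i\|^2=\|\ol{\mb z}\|^2+\|Z_\perp\|^2 .
\]
Section~\ref{mot} motivates the potential and recalls the algorithm. Section~\ref{main_res} states the results, Section~\ref{conv} proves them, and Section~\ref{conc} concludes.

\section{Motivation and Algorithm Description}\label{mot}
\subsection{A useful example}
Let $F(x,y)=\sigma xy-\frac12y^2$ with $0<\sigma<1$. With equal stepsizes, descent ascent moves against the vector $\mb a=(\sigma y,\,y-\sigma x)$. Since $\langle \mb a,(x,y)\rangle=y^2$, a step from $(x,0)$ with $x\neq0$ increases the distance to the saddle point. The sum of the two gaps, $V=\frac12\sigma^2x^2+\frac12(y-\sigma x)^2$, behaves better. It satisfies
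\[
\langle\nabla V,\mb a\rangle=\sigma^4x^2+(1-\sigma^2)(y-\sigma x)^2,
\]
which is positive away from the origin. So $V$ decreases when the coupling is weaker than the concavity. In general, a small ratio between the two stepsizes makes the coupling weak in rescaled coordinates.

\subsection{Algorithm description}
Let $W=\{w_{ir}\}$ be the weight matrix of the network, and let $\alpha,\beta>0$ be the stepsizes. In $\GDA$, node $i$ keeps an estimate $P_i^k$ of $\ol P$ and evaluates
\[
\nabla_x\mb f_i^k:=\nabla g_i(\mb x_i^k)+(P_i^k)^\top\mb y_i^k,\qquad
\nabla_y\mb f_i^k:=P_i^k\mb x_i^k-\nabla h_i(\mb y_i^k).
\]
It starts from arbitrary $\mb x_i^0,\mb y_i^0$, with $P_i^0=P_i$, $\mb q_i^0=\nabla_x\mb f_i^0$, and $\mb w_i^0=\nabla_y\mb f_i^0$. The updates are $P_i^{k+1}=\sum_r w_{ir}P_r^k$ and
\begin{align*}
\mb x_i^{k+1}&=\sum_r\big(w_{ir}\mb x_r^k-\alpha\wt w_{ir}\mb q_r^k\big),&
\mb q_i^{k+1}&=\sum_r\big(w_{ir}\mb q_r^k+\wt w_{ir}(\nabla_x\mb f_r^{k+1}-\nabla_x\mb f_r^k)\big),\\
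\mb y_i^{k+1}&=\sum_r\big(w_{ir}\mb y_r^k+\beta\wt w_{ir}\mb w_r^k\big),&
\mb w_i^{k+1}&=\sum_r\big(w_{ir}\mb w_r^k+\wt w_{ir}(\nabla_y\mb f_r^{k+1}-\nabla_y\mb f_r^k)\big).
\end{align*}
Here $\wt W=\{\wt w_{ir}\}$ is either $W$ or $I_n$. The appendix of~\cite{qk} analyzes $\wt W=W$, while the indices printed in its Algorithm~1 give $\wt W=I_n$. Our proof covers both. The variant $\GDAl$ never exchanges coupling matrices, so that $P_i^k=P_i$ for all $k$.

\section{Main results}\label{main_res}
We begin with the definitions and the standard facts that we use~\cite{nesterov,beck}.

\begin{definition}[Smoothness and convexity]
A differentiable $\phi:\R^p\to\R$ is $L$-smooth if $\nabla\phi$ is $L$-Lipschitz. It is $\mu$-strongly convex, for $\mu>0$, if $\phi-\frac\mu2\|\cdot\|^2$ is convex.
\end{definition}

\begin{definition}[Conjugate of a function]
We write $\phi^*(\mb v):=\sup_{\mb u}\{\langle\mb u,\mb v\rangle-\phi(\mb u)\}$.
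\end{definition}

\begin{itemize}
\item[(F1)] If $\phi$ is $L$-smooth, then $\phi(\mb u-\mb v)\le\phi(\mb u)-\langle\nabla\phi(\mb u),\mb v\rangle+\frac L2\|\mb v\|^2$.
\item[(F2)] If $\phi$ is $\mu$-strongly convex, then it has a unique minimizer $\mb u^*$, and
$\frac\mu2\|\mb u-\mb u^*\|^2\le\phi(\mb u)-\phi(\mb u^*)\le\frac1{2\mu}\|\nabla\phi(\mb u)\|^2$.
\item[(F3)] If $\phi$ has both properties, then $\phi^*$ is $\frac1\mu$-smooth and $\frac1L$-strongly convex, and $\nabla\phi^*=(\nabla\phi)^{-1}$.
\end{itemize}

The assumptions are those of~\cite[Theorem~1]{qk}.

\begin{assump}[Smoothness and convexity]\label{a1}
All $g_i$ and $h_i$ are $L$-smooth, $G$ is convex, and $H$ is $\mu$-strongly convex.
\end{assump}

\begin{assump}[Coupling matrix]\label{a2}
The columns of $\ol P$ are linearly independent.
\end{assump}

\begin{assump}[Weights]\label{a3}
$W$ is doubly stochastic and $\lambda:=\|W-W^\infty\|_2<1$.\footnote{In~\cite{qk}, $W$ is assumed primitive and doubly stochastic, and $\lambda<1$ is used in the appendix. We always have $\lambda\le1$, and the stepsizes~\eqref{qksteps} vanish if $\lambda=1$, so no case is lost. The matrix $W$ need not be symmetric.}
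\end{assump}

Let $\sigma_M\ge\sigma_m>0$ be the extreme singular values of $\ol P$, and set $\gamma:=\sigma_M/\sigma_m\ge1$ and $\kappa:=L/\mu\ge1$.

\subsection{Convergence results for $\GDA$}
\begin{theorem}\label{th1}
Under Assumptions~\ref{a1}--\ref{a3}, Problem $\mb P$ has a unique saddle point $(\mb x^*,\mb y^*)$. If
\begin{equation}\label{steps}
\max\{\alpha,\beta\}\le\frac{(1-\lambda)^2}{192L}\qquad\text{and}\qquad\alpha\le\frac{\beta\mu^2}{3\sigma_M^2},
\end{equation}
then there is a constant $C$, independent of $k$, such that the iterates of $\GDA$ satisfy
\begin{equation}\label{rate}
\sum_{i=1}^n\big(\|\mb x_i^k-\mb x^*\|^2+\|\mb y_i^k-\mb y^*\|^2\big)\le C\Big(1-\frac{\alpha\sigma_m^2}{2L}\Big)^k,\qquad k\ge0.
\end{equation}
\end{theorem}

Following~\cite{qk}, we call an iterate $\epsilon$-optimal if $(\sum_i\|\mb x_i^k-\mb x^*\|^2)^{1/2}+(\sum_i\|\mb y_i^k-\mb y^*\|^2)^{1/2}\le\epsilon$. As there, complexities are stated as $\epsilon\to0$. The prefactor $C$, which depends on the problem, the network, the stepsizes, and the initial point, enters only inside the logarithm.

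\begin{cor}[The theorem of Qureshi and Khan]\label{cor1}
Under Assumptions~\ref{a1}--\ref{a3}, let $c\ge\max\{3,\mu^2/\sigma_M^2\}$ and
\begin{equation}\label{qksteps}
\alpha=\frac{\beta\mu^2}{c\,\sigma_M^2},\qquad
\beta=\min\Big\{\frac{\sigma_m^2(1-\lambda)^2}{192\sigma_M^2L},\ \frac{L(1-\lambda)^2}{48\sigma_M^2},\ \frac1{382\kappa L}\Big\}.
\end{equation}
Then $\GDA$ is $\epsilon$-optimal after $\mc O(cN\log\frac1\epsilon)$ gradient computations per node, with an absolute implied constant, where
\[
N:=\max\Big\{\frac{\gamma^4\kappa^2}{(1-\lambda)^2},\frac{\gamma^2\sigma_M^2}{\mu^2(1-\lambda)^2},\gamma^2\kappa^3\Big\}
\ \le\
N_0:=\max\Big\{\frac{\gamma^6\kappa^3}{(1-\lambda)^4},\frac{\sigma_m^2\sigma_M^2\kappa}{L^2\mu^2(1-\lambda)^4},\gamma^2\kappa^5\Big\}.
\]
\end{cor}

\begin{rmk}[The constant $c$]
Theorem~1 of~\cite{qk} states the bound $\mc O(N_0\log\frac1\epsilon)$ at the stepsizes~\eqref{qksteps} for a large enough constant $c$. The factor $c$ is displayed in~\cite[Lemma~2]{qk} and is then absorbed into $\mc O(\cdot)$. The proof there takes $c>2L^2/\sigma_m^2+2\gamma^2\kappa+1$, and Corollary~\ref{cor1} covers every such $c$.
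\end{rmk}

\begin{rmk}[Larger stepsizes]
At the largest stepsizes allowed by~\eqref{steps}, the bound~\eqref{rate} gives the complexity
$\mc O\big((1-\lambda)^{-2}\max\{\gamma^2\kappa^2,L^2/\sigma_m^2\}\log\frac1\epsilon\big)$.
\end{rmk}

\subsection{Convergence results for $\GDAl$}
\begin{theorem}\label{th2}
Under Assumptions~\ref{a1}--\ref{a3}, suppose that~\eqref{steps} holds and that $\sqrt{\alpha\beta}\max_i\|P_i\|_2\le(1-\lambda)^2/192$. Then $\GDAl$ also satisfies~\eqref{rate}.
\end{theorem}

\begin{rmk}[Exact convergence]
For identical $P_i$'s, the extra condition follows from~\eqref{steps}, and we recover the rate in~\cite[Theorem~3]{qk}. For arbitrary $P_i$'s, it holds at the stepsizes~\eqref{qksteps} once $c$ is large enough. The iterates then converge to the saddle point itself, whereas~\cite[Theorem~2]{qk} gives convergence to a ball around it.
\end{rmk}

\section{Convergence analysis}\label{conv}
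We follow two error quantities:
\begin{itemize}
\item[(i)] an optimality gap $V$, evaluated at the network average (Lemma~\ref{lem1});
\item[(ii)] a network error $e$, which covers both agreement and tracking (Lemma~\ref{lem2}).
\end{itemize}
Throughout, Assumptions~\ref{a1}--\ref{a3} and~\eqref{steps} hold, and
\[
\delta:=1-\lambda,\qquad \ell:=\delta^2/96,\qquad m:=\alpha\sigma_m^2/L .
\]
By~\eqref{steps}, we have $\alpha L\le\ell/2$ and $m\le\beta\mu\le\beta L\le\ell/2$.

\subsection{Convergence of $\GDA$}
\textbf{Reduction to unit stepsizes.} Replace the data $g_i$, $h_i$, $P_i$ by $g_i(\sqrt\alpha\,\cdot)$, $h_i(\sqrt\beta\,\cdot)$, $\sqrt{\alpha\beta}P_i$. The vectors $\mb x_i^k/\sqrt\alpha$, $\mb y_i^k/\sqrt\beta$, $\sqrt\alpha\,\mb q_i^k$, $\sqrt\beta\,\mb w_i^k$ are then the iterates for the new data with both stepsizes equal to one. This change affects only the constant in~\eqref{rate}.

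From now on, all functions, coupling matrices, and iterates are the rescaled ones, while the numbers $\alpha,\beta,L,\mu,\sigma_m,\sigma_M$ keep their values. Thus $g_i$ is $\alpha L$-smooth, $h_i$ is $\beta L$-smooth, and $H$ is $\beta\mu$-strongly convex. The least singular value of $\ol P$ is $\sqrt{\alpha\beta}\sigma_m$, and
\begin{equation}\label{weak}
\|\ol P\|_2=\sqrt{\alpha\beta}\,\sigma_M\le\beta\mu/\sqrt3\le\ell/2 .
\end{equation}
Write $\mb z=(\mb x,\mb y)$ and define
\[
\mb a_i(\mb z):=\big(\nabla g_i(\mb x)+\ol P^\top\mb y,\ \nabla h_i(\mb y)-\ol P\mb x\big),\qquad
\mb a:=\frac1n\sum_i\mb a_i=(\nabla_{\mb x}F,-\nabla_{\mb y}F).
\]
Each $\mb a_i$ is a sum of two $\frac\ell2$-Lipschitz maps. Hence it is $\ell$-Lipschitz, and $F$ is $\ell$-smooth.

\textbf{The optimality gap.} By (F3), $F(\mb x,\cdot)$ is maximized at $\hat{\mb y}(\mb x):=\nabla H^*(\ol P\mb x)$, with value $\theta(\mb x)=G(\mb x)+H^*(\ol P\mb x)$. Also by (F3), $\theta$ is strongly convex with constant $\alpha\beta\sigma_m^2/(\beta L)=m$, and smooth with constant $\alpha L+\|\ol P\|_2^2/(\beta\mu)\le\ell$. Let $\mb x^*$ be its minimizer.

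Since $F$ is convex-concave, its saddle points are the zeros of $\nabla F$, that is, the solutions of $\mb y=\hat{\mb y}(\mb x)$ and $\nabla\theta(\mb x)=\mb 0$. So $\mb z^*:=(\mb x^*,\hat{\mb y}(\mb x^*))$ is the unique saddle point. Define
\[
V(\mb z):=[\theta(\mb x)-\theta(\mb x^*)]+[\theta(\mb x)-F(\mb x,\mb y)],\qquad
\mb b(\mb z):=\big(\nabla\theta(\mb x),-\nabla_{\mb y}F(\mb x,\mb y)\big).
\]

\begin{lem}\label{lem1}
For all $\mb z$ and $\bxi$, with $\mb b=\mb b(\mb z)$ and $\mb s:=\mb a(\mb z)+\bxi$, we have $\|\mb s\|\le2\|\mb b\|+\|\bxi\|$ and
\begin{gather}
\frac m6\|\mb z-\mb z^*\|^2\le V(\mb z)\le\frac1{2m}\|\mb b\|^2,\label{pl}\\
V(\mb z-\mb s)\le V(\mb z)-\tfrac13\|\mb b\|^2+7\|\bxi\|^2.\label{descent}
\end{gather}
\end{lem}

\begin{proof}
Both $\theta$ and $-F(\mb x,\cdot)$ are $m$-strongly convex. Applying (F2) to each and adding gives
\[
\frac m2\big(\|\mb x-\mb x^*\|^2+\|\mb y-\hat{\mb y}(\mb x)\|^2\big)\le V(\mb z)\le\frac1{2m}\|\mb b\|^2 .
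\]
The map $\hat{\mb y}$ is $1$-Lipschitz by (F3) and~\eqref{weak}. Hence $\|\mb y-\mb y^*\|^2\le2\|\mb y-\hat{\mb y}(\mb x)\|^2+2\|\mb x-\mb x^*\|^2$, and~\eqref{pl} follows.

Next let $\mb d:=(\nabla\theta(\mb x)-\nabla_{\mb x}F(\mb z),\,\mb 0)$. Since $V=2\theta-F-\theta(\mb x^*)$, we have
\begin{equation}\label{key}
\nabla V(\mb z)=\mb b+\mb d,\qquad \mb a(\mb z)=\mb b-\mb d .
\end{equation}
Writing $\mb y=\nabla H^*(\nabla H(\mb y))$ and using (F3) and~\eqref{weak}, we get
\[
\|\mb d\|=\big\|\ol P^\top\big(\nabla H^*(\ol P\mb x)-\mb y\big)\big\|
\le\frac{\|\ol P\|_2}{\beta\mu}\,\|\ol P\mb x-\nabla H(\mb y)\|\le\frac{\|\mb b\|}{\sqrt3}.
\]
In particular $\|\mb b\pm\mb d\|\le2\|\mb b\|$, which gives the bound on $\|\mb s\|$. Finally, $V$ is $3\ell$-smooth and $3\ell/2\le1/64$, so (F1) yields
\begin{align*}
V(\mb z-\mb s)-V(\mb z)&\le-\langle\mb b+\mb d,\ \mb b-\mb d+\bxi\rangle+\tfrac1{64}\|\mb s\|^2\\
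&\le-\tfrac23\|\mb b\|^2+2\|\mb b\|\|\bxi\|+\tfrac18\|\mb b\|^2+\tfrac1{32}\|\bxi\|^2 .
\end{align*}
The inequality $2\|\mb b\|\|\bxi\|\le\frac16\|\mb b\|^2+6\|\bxi\|^2$ now gives~\eqref{descent}.
\end{proof}

\textbf{The network error.} Let $Z^k$, $S^k$, and $D^k$ have rows $\mb z_i^k=(\mb x_i^k,\mb y_i^k)$, $\mb s_i^k=(\mb q_i^k,-\mb w_i^k)$, and $(\nabla_x\mb f_i^k,-\nabla_y\mb f_i^k)$, respectively. The algorithm reads
\begin{equation}\label{alg}
Z^{k+1}=WZ^k-\wt WS^k,\qquad S^{k+1}=WS^k+\wt W(D^{k+1}-D^k),\qquad S^0=D^0 .
\end{equation}
Being doubly stochastic, $W$ and $\wt W$ preserve the average row, commute with $W^\infty$, and do not increase $\|\cdot\|$. Moreover, $\|WZ_\perp\|\le\lambda\|Z_\perp\|$ for every $Z$.

Split $D^k=A^k+R^k$, where $A^k$ has rows $\mb a_i(\mb z_i^k)$. The remainder $R^k$ has rows $\big((P_i^k-\ol P)^\top\mb y_i^k,\,-(P_i^k-\ol P)\mb x_i^k\big)$. The consensus update gives $\sum_i\|P_i^k-\ol P\|_F^2\le\lambda^{2k}\tau^2$, where $\tau^2:=\sum_i\|P_i-\ol P\|_F^2$. Therefore
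\begin{equation}\label{rem}
\|R^k\|\le\tau\lambda^k\|Z^k\| .
\end{equation}
Define
\[
e_k:=\|Z^k_\perp\|+\frac4\delta\|S^k_\perp\|,\qquad b_k:=\|\mb b(\ol{\mb z}^k)\|,\qquad r_k:=\|R^k\|+\|R^{k+1}\| .
\]
By~\eqref{alg} and induction, $S^k$ and $D^k$ have the same average row. Since the $\mb a_i$ are $\ell$-Lipschitz and average to $\mb a$, it follows that
\begin{equation}\label{avg}
\ol{\mb z}^{k+1}=\ol{\mb z}^k-\ol{\mb s}^k,\qquad
\ol{\mb s}^k=\mb a(\ol{\mb z}^k)+\bxi^k,\qquad\text{where }\ \|\bxi^k\|\le\ell\|Z_\perp^k\|+r_k .
\end{equation}

\begin{lem}\label{lem2}
For all $k\ge0$,
\begin{equation}\label{net}
e_{k+1}^2\le\Big(1-\frac\delta2\Big)e_k^2+\frac{b_k^2}{36}+\frac{256}{\delta^3}r_k^2 .
\end{equation}
\end{lem}

\begin{proof}
Put $u:=\|Z_\perp^k\|$ and $v:=\|S_\perp^k\|$. We have $Z^{k+1}-Z^k=(W-I_n)Z_\perp^k-\wt WS^k$. Bounding $\|\ol{\mb s}^k\|$ by Lemma~\ref{lem1} and~\eqref{avg}, we obtain
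\[
\|Z^{k+1}-Z^k\|\le2u+v+\|\ol{\mb s}^k\|\le3u+v+2b_k+r_k .
\]
Also $\|D^{k+1}-D^k\|\le\ell\|Z^{k+1}-Z^k\|+r_k$. Hence~\eqref{alg} gives
\[
\|Z_\perp^{k+1}\|\le\lambda u+v,\qquad
\|S_\perp^{k+1}\|\le\lambda v+\ell(3u+v+2b_k)+2r_k .
\]
Add $4/\delta$ times the second inequality to the first. Since $\ell=\delta^2/96$ and $\lambda=1-\delta$,
\begin{align*}
e_{k+1}&\le\Big(\lambda+\frac\delta8\Big)u+\Big(\lambda+\frac\delta4+\ell\Big)\frac{4v}\delta+\frac{\delta b_k}{12}+\frac{8r_k}\delta\\
&\le\Big(1-\frac\delta2\Big)e_k+\frac\delta2\Big(\frac{b_k}6+\frac{16r_k}{\delta^2}\Big).
\end{align*}
The last expression is a convex combination, so its square is at most $(1-\frac\delta2)e_k^2+\delta\big(\frac{b_k^2}{36}+\frac{256r_k^2}{\delta^4}\big)$. As $\delta\le1$, this proves~\eqref{net}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th1}}
Let $\Phi_k:=V(\ol{\mb z}^k)+e_k^2$ and $\eta:=1-m/2$. By~\eqref{pl},
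\begin{equation}\label{dist}
\frac1n\sum_i\|\mb z_i^k-\mb z^*\|^2=\|\ol{\mb z}^k-\mb z^*\|^2+\|Z_\perp^k\|^2\le\frac6m\Phi_k .
\end{equation}
It therefore suffices to show that $\Psi_k:=1+\eta^{-k}\Phi_k$ is bounded.

Apply~\eqref{descent} to the step~\eqref{avg}, in which $7\|\bxi^k\|^2\le14\ell^2e_k^2+14r_k^2\le\frac\delta4e_k^2+14r_k^2$, and add~\eqref{net}. This gives
\begin{equation}\label{contract}
\Phi_{k+1}\le V(\ol{\mb z}^k)-\frac{b_k^2}4+\Big(1-\frac\delta4\Big)e_k^2+\frac{270}{\delta^3}r_k^2
\le\eta\,\Phi_k+\frac{270}{\delta^3}r_k^2 ,
\end{equation}
where the second step uses $b_k^2\ge2mV(\ol{\mb z}^k)$ from~\eqref{pl}, and $m\le\delta/2$.

We absorb $r_k$ by a standard product argument~\cite{polyak}, a version of which is also used in~\cite{qk}. Below, $C_1$ and $C_2$ do not depend on $k$. By~\eqref{dist}, $\|Z^k\|^2\le2\|\mb z^*\|^2+\frac{12}m\Phi_k\le C_1\Psi_k$. Then~\eqref{rem} gives $r_k^2\le2C_1\tau^2\lambda^{2k}(\Psi_k+\Psi_{k+1})$. Dividing~\eqref{contract} by $\eta^{k+1}$, we find
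\[
\Psi_{k+1}\le\Psi_k+t_k(\Psi_k+\Psi_{k+1}),\qquad t_k:=C_2(\lambda^2/\eta)^k .
\]
The $t_k$ are summable because $\lambda^2\le1-\delta<\eta$. For all large $k$ we thus have $t_k\le\frac12$, and hence $\Psi_{k+1}\le(1+4t_k)\Psi_k$. Since $\prod_k(1+4t_k)<\infty$, the sequence $\Psi_k$ is bounded. \qed

\subsubsection{Proof of Corollary~\ref{cor1}}
The first entry of the minimum in~\eqref{qksteps} gives $\beta\le\delta^2/(192L)$. The bound $c\ge\mu^2/\sigma_M^2$ gives $\alpha\le\beta$, and $c\ge3$ gives the second condition in~\eqref{steps}. By Theorem~\ref{th1}, the iterates are $\epsilon$-optimal for all $k\ge\frac2m\log\frac{2C}{\epsilon^2}$. Each iteration takes one gradient computation per node, and
\[
\frac1m=\frac{c\gamma^2L}{\beta\mu^2}
=c\max\Big\{\frac{192\gamma^4\kappa^2}{\delta^2},\ \frac{48\gamma^2\sigma_M^2}{\mu^2\delta^2},\ 382\gamma^2\kappa^3\Big\}\le382\,cN .
\]
It remains to compare $N$ with $N_0$. Since $\gamma,\kappa\ge1\ge\delta$, the first and third entries of $N$ are at most the corresponding entries of $N_0$. The second entry of $N$ is at most $\gamma^2\kappa\sigma_M^2/(\mu^2\delta^4)$, which is the geometric mean of the first two entries of $N_0$. Hence $N\le N_0$. \qed

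\subsection{Convergence of $\GDAl$}
\subsubsection{Proof of Theorem~\ref{th2}}
After rescaling, the extra condition reads $\|P_i\|_2\le\ell/2$. Define $\mb a_i$ with $P_i$ in place of $\ol P$. These maps are again $\ell$-Lipschitz and average to $\mb a$, and no other property of them was used above. Now $R^k=0$, so~\eqref{contract} becomes $\Phi_{k+1}\le\eta\Phi_k$. Together with~\eqref{dist}, this gives~\eqref{rate}. \qed

\section{Conclusion}\label{conc}
We proved the linear convergence theorem of Qureshi and Khan by adding a descent inequality for the network average to an inequality for the network error. The main step is the decomposition~\eqref{key}, which shows that rescaled descent ascent is a descent method for the sum of the two gaps. The proof allows larger stepsizes than the original one, gives a better rate, and extends to $\GDAl$ with nonidentical coupling matrices.

\end{document}
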